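\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Stabilizing McKean--Vlasov PDEs Without Feedback, and an $L^3$ Threshold for the Unstable Uniform State on the Circle}
\author{Claude}
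\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether feedback is needed to stabilize the McKean--Vlasov PDE on the torus $\T^d$, with smooth coefficients, by finitely many time-dependent potentials.
For each smooth positive target density we construct one unbounded open-loop control, acting through a fixed set of low Fourier modes and independent of both the initial datum and the model, under which every solution converges to the target faster than any exponential.
The convergence is uniform if $d\ge2$, and holds in $L^p$ for all $p<3$ if $d=1$.
The exponent $3$ is optimal.
On the circle without confinement, if the uniform state is linearly unstable, then under any open-loop control only a meagre set of initial data converges to it exponentially in $L^3$.
We also find the price of dropping feedback at a linearly unstable steady state when $d\ge2$: with suitable shape functions, $L^2$ stabilization at rate $\delta$ is possible with a control of size $O(e^{\delta t})$, and it is never possible with one of size $o(e^{\delta t})$.
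\end{abstract}

\section{Introduction}

A large population of weakly interacting Brownian particles on the torus $\Omega=\T^d=(\R/2\pi\mathbb Z)^d$ is described by the \emph{McKean--Vlasov equation}.
If an operator can tune the strengths $u_j(t)$ of finitely many external potentials $\alpha_j$, the density of the population obeys
\begin{equation}\label{eq:mv}
\partial_t\mu=\nabla\cdot\Bigl[\sigma\nabla\mu+\mu\Bigl(\nabla V+\nabla W*\mu+\sum_{j=1}^m u_j(t)\nabla\alpha_j\Bigr)\Bigr],\qquad \mu(0)=\mu_0 .
\end{equation}
Here $\sigma>0$ is the temperature, $V$ the confinement and $W$ the interaction.
The uncontrolled equation may have several stationary states, some of them unstable~\cite{CGPS}.
The standard example is the noisy Kuramoto model, $d=1$, $V=0$, $W=-K\cos x$, whose uniform state is unstable for $K>2\sigma$.

Kalise, Moschen and Pavliotis~\cite{KMP}, extending~\cite{BKP}, proved that a stationary state $\bar\mu$ can be locally stabilized at any rate $\delta$ by a Riccati feedback.
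Their control decays like $e^{-\delta t}$.
It requires knowledge of the model and observation of $\mu(t)$, and the number of shape functions $\alpha_j$ grows with $\delta$.
Their computations use a fixed family instead, with four Fourier modes on $\T$ and eight on $\T^2$.
The method has since been extended to other Wasserstein gradient flows and to several species~\cite{KMP2,KMP3}.
In the related theory of bilinear controllability~\cite{ACU,DPU}, the control is computed from the initial state.

In this paper we ask whether one has to look at the state at all:
\begin{quote}
\emph{Can a single signal $u(t)$, fixed in advance, bring all solutions of~\eqref{eq:mv} to an unstable stationary state? If so, in which norms, and how large must the signal be?}
\end{quote}

Stabilization without measurements is classical in finite dimensions, by vibrations~\cite{BBM} or by noise~\cite{ACW}.
For drift-diffusion equations, the known mechanism is incompressible stirring.
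It enhances dissipation~\cite{CKRZ}, suppresses aggregation~\cite{KX,IXZ}, and accelerates convergence to Gibbs measures~\cite{CFIN,GHT}.
The result closest to ours is due to Gess, Gvalani and Martini~\cite{GGM}.
For $d\ge2$ and $V=0$, they show that a sufficiently strong divergence-free mixing noise makes the Dirac mass at the uniform state the only invariant measure of the McKean--Vlasov dynamics.
They also point out that this mechanism is absent for $d=1$, where divergence-free fields are constant.
Compressible flows and tilted periodic potentials are known to be able to increase an effective diffusivity~\cite{VA,Reimann}, and a weak external field was shown perturbatively to raise the threshold of a tilted Kuramoto--Vicsek model~\cite{BGP}.

These results do not answer the question.
The stirring fields above leave the target invariant, whereas a nonzero gradient field never does.
Any open-loop action in~\eqref{eq:mv} therefore pushes the solution away from the state it is meant to stabilize.
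To our knowledge, neither the resulting trade-off nor the one-dimensional problem has been studied.

\subsection{Contributions and main results}

All potentials are smooth, and $W$ is even.
The \emph{Fourier family} of shape functions consists of $\cos(k\cdot x)$ and $\sin(k\cdot x)$ with
\begin{equation}\label{eq:fourier}
k\in\{1,2\}\quad(d=1),\qquad k\in\{e_i\}\cup\{e_i\pm e_j: i<j\}\quad(d\ge2).
\end{equation}
For $d=1,2$ these are the four and eight functions used in~\cite{KMP}.

Our first result, Theorem~\ref{thm:universal}, says that neither measurements nor a model are needed.
For each smooth positive density $\bar\mu$ there is one smooth control for the Fourier family such that, for all $\sigma,V,W,\mu_0$,
\[
\|\mu(t)-\bar\mu\|_p\le e^{-t^2}\quad\text{for large }t,\qquad\text{where }p=\infty\text{ if }d\ge2,\text{ and }p<3\text{ if }d=1 .
\]
For $d\ge2$ the proof combines enhanced dissipation with the Lie bracket techniques of~\cite{KJ,Liu,AS,BP}.
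On the circle we use a different mechanism.
In the coordinate that measures mass, a particle diffuses with coefficient $\sigma\mu^2$, whose mean over the population is $\sigma\int\mu^3\,dx$.
A thin spike of density that travels quickly around the circle gives this mean diffusivity to every particle.
Such a spike can be large in $L^3$ and small in every $L^p$ with $p<3$.

Our second result, Theorem~\ref{thm:L3}, shows that no other mechanism does better.
Let $d=1$ and $V=0$, and let the uniform state be linearly unstable.
Then, for any open-loop control and generic initial data, the $L^3$ distance to the uniform state is not $o(1/t)$, and the $L^\infty$ distance does not tend to zero.
Consequently (Corollary~\ref{cor:dichotomy}), for $V=0$,
\begin{quote}
\emph{a linearly unstable uniform state can be exponentially stabilized in $L^p$ without feedback if and only if $d\ge2$ or $p<3$.}
\end{quote}
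The proof rests on the observation that the uncontrolled free energy, evaluated on the \emph{ratio of two controlled solutions} written in mass coordinates, is almost a Lyapunov function.

Our third result concerns the size of the control.
At any linearly unstable stationary state, in any dimension, Theorem~\ref{thm:lower} gives
\[
\limsup_{t\to\infty}\,(1+|u(t)|)\,\|\mu(t)-\bar\mu\|_2\ge c_1>0
\]
for generic initial data, with $c_1$ independent of $u$.
Open-loop stabilizers are thus unbounded, and convergence at rate $\delta$ rules out $|u|=o(e^{\delta t})$.
For $d\ge2$, Theorem~\ref{thm:upper} attains $|u|=O(e^{\delta t})$ with shape functions that depend only on $\bar\mu$, and with the Fourier family if $\bar\mu$ is uniform.
Dropping feedback therefore turns the decay $e^{-\delta t}$ of the control in~\cite{KMP} into growth at exactly the same rate.
For the unstable uniform state on the circle, the growth exponent must be at least $6\delta$ (Corollary~\ref{cor:six}).

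\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the setting and records how the equation transforms under diffeomorphisms.
Section~\ref{sec:design} constructs the stabilizing control.
Section~\ref{sec:circle} proves the obstruction on the circle, and Section~\ref{sec:cost} treats the size of the control.
Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We normalize $dx$ to have total mass one, so that the uniform density is $1$.
The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, the inner product of $L^2(\Omega)$ is $\langle\cdot,\cdot\rangle$, and $L^2_0$ is the zero-mean subspace.
We write $\widehat W(k)=\int We^{-\ii k\cdot x}dx$.
The probability densities in $L^2(\Omega)$ form a complete metric space $\Pcal$.
A property holds for \emph{generic} $\mu_0$ if it fails only on a meagre subset of $\Pcal$.
By Baire's theorem, such a subset contains no nonempty open set.
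The push-forward of a density $f$ by a diffeomorphism $X$ is $X_\#f$, and the bracket of vector fields is $[P,Q]=DQ\,P-DP\,Q$.

\subsection{Model setup}

\begin{assumption}[Standing assumptions]
The functions $V,W,\alpha_1,\dots,\alpha_m$ are smooth, $W$ is even, $\sigma>0$ and $\mu_0\in\Pcal$.
An \emph{open-loop control} is a function $u\in L^2_{\rm loc}([0,\infty);\R^m)$, the same for all $\mu_0$.
We set $b_u=-\sum_ju_j\nabla\alpha_j$.
\end{assumption}

Pulling back by the flow of $b_u$, as in~\eqref{eq:change} below, turns~\eqref{eq:mv} into a parabolic equation whose coefficients are continuous in time and smooth in space.
Standard theory gives a unique global weak solution $\mu\in C([0,\infty);\Pcal)$, depending continuously on $\mu_0$.
For $t>0$ it is positive, and it is locally absolutely continuous in $t$ with values in every $C^k(\Omega)$.
Each solution also solves the linear equation
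\begin{equation}\label{eq:linear}
\partial_t\mu+\nabla\cdot(\mu b_u)=\nabla\cdot(\sigma\nabla\mu+\mu g)
\end{equation}
with $g=\nabla V+\nabla W*\mu$, and $\|g\|_\infty\le\|\nabla V\|_\infty+\|\nabla W\|_\infty$.

We use the following classical facts~\cite[Ch.~III]{LSU},~\cite{Aronson} about weak solutions of
$\partial_tf=\nabla\cdot(\mathsf A\nabla f+Bf+E)$ for $0\le t\le1$.
The coefficients are bounded and measurable, with $\mathsf A$ symmetric, $\Lambda^{-1}I\le\mathsf A\le\Lambda I$ and $|B|\le\Lambda$.
The constants and the H\"older exponent depend only on $d$ and $\Lambda$.
\begin{enumerate}
\item[(P1)] $\sup_t\|f(t)\|_\infty\le C(\|f(0)\|_\infty+\|E\|_\infty)$, and a H\"older norm of $f(1)$ is at most $C(\|f(0)\|_1+\|E\|_\infty)$.
\item[(P2)] If $E=0$ and $f(0)$ ranges over a compact subset of $C(\Omega)$, then the solutions, for all such coefficients, form a set that is precompact in $C([0,1]\times\Omega)$ and bounded in $L^2(0,1;H^1)$.
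\item[(P3)] If $E=0$ and $f\ge0$ is a solution on the cylinder $[0,1]\times\{x\in\R^d:|x|<1\}$, then $f(1,0)$ is at most $C$ times the integral of $f$ over the cylinder.
\end{enumerate}

\subsection{Stationary states and perturbations}

A stationary state $\bar\mu$ of the uncontrolled equation is smooth and positive, and $\sigma\log\bar\mu+V+W*\bar\mu$ is constant.
The linearization at $\bar\mu$, acting on $L^2_0$, is
\begin{equation}\label{eq:L}
\Lcal=-\mathcal K\mathcal H,\qquad \mathcal K\varphi=-\nabla\cdot(\bar\mu\nabla\varphi),\qquad \mathcal Hz=\sigma z/\bar\mu+W*z .
\end{equation}
It is symmetric for the inner product $\langle\mathcal K^{-1}\cdot,\cdot\rangle$, and its spectrum is real and discrete~\cite{KMP2}.
We call $\bar\mu$ \emph{linearly unstable} if $\Lcal$ has a positive eigenvalue.
For $V=0$ and $\bar\mu=1$, this means that $\sigma+\widehat W(k)<0$ for some $k\ne0$.

The negative results use the fact that no control can eliminate an open cone of perturbations in finite time.
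The proof is in Appendix~\ref{app}.

\begin{lemma}[Persistence of perturbations]\label{lem:dense}
Fix an open-loop control, a time $T>0$ and a nonempty open set $O\subset\Pcal$.
There are a solution $\mu^*$ starting in $O$ and a dense set of $\zeta\in L^2_0$ of the form
$\zeta=\lim_{s\to0}(\mu^s(T)-\mu^*(T))/s$, where the limit is in $L^2$ and the $\mu^s$ are solutions starting in $O$.
\end{lemma}

\subsection{Changes of variables}

For an orientation-preserving diffeomorphism $X$ of $\Omega$, put
\[
a_X=DX^{-1}DX^{-\top},\qquad \beta_X=-a_X\nabla\log\det DX ,
\]
where $DX^{-1}$ is the inverse of the Jacobian matrix.
Let $\mu$ solve~\eqref{eq:linear}, let $Y_t$ be a family of such diffeomorphisms, and set $Z_t=Y_t^{-1}$.
The weak formulation shows that $\nu=(Y_t)_\#\mu=(\mu\circ Z)\det DZ$ satisfies
\begin{equation}\label{eq:change}
\partial_t\nu+\nabla\cdot(\nu\, b_u^Y)=\nabla\cdot\bigl(\sigma a_Z\nabla\nu+\sigma\beta_Z\nu+\nu\,DZ^{-1}(g\circ Z)\bigr),
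\end{equation}
where $b^Y\coloneqq(\partial_tY+DY\,b)\circ Z$.
If $Z$ is the flow of $b_u$, then $b_u^Y=0$.
We also need the case where $Y$ is close to the identity.

\begin{lemma}\label{lem:near}
Let $b$ be a time-dependent vector field, and suppose that $\|Y_t-\id\|_{C^2}+\|b_u^Y(t)-b(t)\|_\infty\le\eps(t)$, with $\sup\eps$ small.
If $\mu$ solves~\eqref{eq:mv}, then $\nu=Y_\#\mu$ solves
\begin{equation}\label{eq:near}
\partial_t\nu+\nabla\cdot(\nu b)=\nabla\cdot\Bigl[\sigma\nabla\nu+\nu(\nabla V+\nabla W*\nu)+E_0\nabla\nu+\nu\!\int\! E_1(t,\cdot,x')\nu(x')\,dx'\Bigr],
\end{equation}
where $E_0,E_1$ do not depend on the solution and $\|E_0(t)\|_\infty+\|E_1(t)\|_\infty\le C\eps(t)$.
For a smooth density $\bar\mu$, the quantities $\|\mu-\bar\mu\|_2+\eps$ and $\|\nu-\bar\mu\|_2+\eps$ are comparable.
\end{lemma}

\begin{proof}
In~\eqref{eq:change} we have $a_Z=I+O(\eps)$, $\beta_Z=O(\eps)$ and
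\[
g(Z(x))=\nabla V(Z(x))+\int\nabla W(Z(x)-Z(x'))\,\nu(x')\,dx' .
\]
Take $E_0=\sigma(a_Z-I)$, and use $\int\nu=1$ to collect all other errors in $E_1$.
The last claim follows from $\|Y_\#\bar\mu-\bar\mu\|_\infty\le C\eps$.
\end{proof}

\section{Construction of the open-loop control}\label{sec:design}

We first show that the flow of $b_u$ can follow any path of diffeomorphisms.
We then choose closed paths along which the averaged diffusion is large, and traverse them quickly.

\subsection{Flows generated by the shape functions}

Let $\g_0$ be the span of the gradients of the Fourier family~\eqref{eq:fourier}, and let $\g_{n+1}$ be the span of $\g_n$ and $[\g_n,\g_n]$.
The next lemma is proved in Appendix~\ref{app}; see~\cite[Sec.~7]{BP} for related computations.

\begin{lemma}[Brackets of gradients]\label{lem:lie}
\begin{enumerate}
\item[(i)] $\bigcup_n\g_n$ contains all trigonometric polynomial vector fields.
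If $i\neq j$, then $\cos(x_j)e_i$ and $\sin(x_j)e_i$ belong to $\g_1$.
\item[(ii)] For $f\in C^\infty(\Omega)$, the field $fe_i$ is a linear combination of brackets $[\nabla\phi,\nabla(f\tilde\phi)]$ with $\phi,\tilde\phi\in\{\cos x_i,\sin x_i,\cos2x_i,\sin2x_i\}$.
\end{enumerate}
\end{lemma}

Brackets are realized by the oscillating inputs of~\cite{KJ,Liu}.
We need a version with increasing frequency.

\begin{lemma}[Oscillating inputs]\label{lem:osc}
Let $b=b_0(t)+\sum_{\ell=1}^Lc_\ell(t)[P_\ell,Q_\ell]$, where $b_0,c_\ell,P_\ell,Q_\ell$ are smooth and bounded together with their derivatives.
Fix $\delta\ge0$.
Put $\eps(t)=\eps_0e^{-\delta t}$, $\vartheta(t)=\int_0^t\eps^{-2}$ and
\[
b_\eps=b_0+\eps^{-1}w,\qquad w=\sum_\ell\sqrt{2\ell}\,\bigl(c_\ell\cos(\ell\vartheta)P_\ell+\sin(\ell\vartheta)Q_\ell\bigr).
\]
For small $\eps_0$ there are diffeomorphisms $Y_t$ with $\|Y_t-\id\|_{C^3}+\|b_\eps^Y(t)-b(t)\|_{C^3}\le C\eps(t)$, where $C$ does not depend on $\eps_0$.
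\end{lemma}

\begin{proof}
Let $A=\sum_\ell\sqrt{2/\ell}\,(\cos(\ell\vartheta)Q_\ell-c_\ell\sin(\ell\vartheta)P_\ell)$, so that $\partial_\vartheta A=-w$.
The mean of $DA\,w$ over $\vartheta$ is $\sum_\ell c_\ell[P_\ell,Q_\ell]=b-b_0$.
Hence there is a field $B$, periodic in $\vartheta$, with $\partial_\vartheta B=b-b_0-DA\,w$.
For $Y=\id+\eps A+\eps^2B$, the bound $|\eps'|\le\delta\eps$ gives
\[
\partial_tY+DY\,b_\eps=\eps^{-1}(\partial_\vartheta A+w)+(\partial_\vartheta B+DA\,w+b_0)+O(\eps)=b+O(\eps)
\]
in every $C^k$.
Composing with $Y^{-1}=\id+O(\eps)$ finishes the proof.
\end{proof}

An \emph{isotopy} is a family $(X_\theta)_{0\le\theta\le1}$ of smooth diffeomorphisms, continuous and piecewise smooth in $\theta$, with $X_0=\id$.

\begin{proposition}\label{prop:track}
For every isotopy $X$ and every $\eta>0$ there is a control $u\in C_c^\infty((0,1);\R^m)$ for the Fourier family such that the flow $Z$ of $b_u$ satisfies $\sup_t\|Z_t-X_t\|_{C^2}\le\eta$.
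\end{proposition}

\begin{proof}
The flow, as an element of $C([0,1];C^2)$, depends continuously on the field in $L^1(0,1;C^3)$.
By Lemma~\ref{lem:lie}(i) we may therefore assume that $X$ is the flow of a smooth curve $b$ in some $\g_n$.
If $n\ge1$, apply Lemma~\ref{lem:osc} with $\delta=0$ and $b_0,P_\ell,Q_\ell$ in $\g_{n-1}$.
If $Z^\eps$ is the flow of $b_\eps$, then $Y_t\circ Z_t^\eps\circ Y_0^{-1}$ is the flow of $b_\eps^Y$, so $Z^\eps\to X$ as $\eps_0\to0$.
Since $b_\eps$ is a smooth curve in $\g_{n-1}$, induction reduces the claim to $n=0$.
In that case it suffices to cut off the control near $t=0$ and $t=1$.
\end{proof}

\subsection{Loops with large averaged diffusion}

A \emph{loop} is an isotopy with $X_1=\id$, extended periodically in $\theta$.
We write $\bar a=\int_0^1a_{X_\theta}d\theta$ and $\bar\beta=\int_0^1\beta_{X_\theta}d\theta$.

\begin{proposition}\label{prop:loops}
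Let $\bar\mu$ be a smooth positive probability density.
There are $\Lambda\ge1$ and a sequence of loops, with associated numbers $M\to\infty$, such that:
\begin{enumerate}
\item[(a)] $\Lambda^{-1}I\le\bar a/M\le\Lambda I$;
\item[(b)] $\|\bar\beta+\bar a\nabla\log\bar\mu\|_\infty=o(M)$;
\item[(c)] if $d\ge2$, then $(X_\theta)_\#\bar\mu=\bar\mu$; if $d=1$, then $\sup_\theta\|(X_\theta)_\#\bar\mu-\bar\mu\|_p\to0$ for every $p<3$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The case $d\ge2$: shears.}
By Moser's theorem~\cite{Moser} there is a diffeomorphism $\Psi$ with $\Psi_\#1=\bar\mu$.
Fix $0\ne\chi\in C_c^\infty(0,1)$, and for each $i$ fix an index $i'\ne i$.
Split $[0,1]$ into $2d$ equal intervals, labelled by $i\in\{1,\dots,d\}$ and $\phi\in\{\cos,\sin\}$.
On the interval $(i,\phi)$, with affine coordinate $\theta'\in[0,1]$, set
\begin{equation}\label{eq:shear}
F_\theta(x)=x+S\chi(\theta')\phi(x_{i'})e_i,\qquad X_\theta=\Psi\circ F_\theta\circ\Psi^{-1}.
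\end{equation}
Let $M=S^2$ and $S\to\infty$.
The shears preserve volume, which gives (c).

For $v\in\R^d$, the number $v\cdot a_{X_\theta}v=|DX_\theta^{-\top}v|^2$ is comparable, with constants depending only on $\Psi$, to
\[
|DF_\theta^{-\top}\zeta|^2=|\zeta-S\chi\phi'\zeta_ie_{i'}|^2\ge\tfrac12S^2\chi^2(\phi')^2\zeta_i^2-|\zeta|^2,\qquad \zeta=D\Psi^\top v .
\]
Here everything is evaluated at $\Psi^{-1}(x)$, which does not depend on $\theta$.
Averaging and using $\sin^2+\cos^2=1$ gives the lower bound in (a) for large $S$, and the upper bound is immediate.
Finally, $\det DX_\theta=\bar\mu/(\bar\mu\circ X_\theta)$ implies
\[
\beta_{X_\theta}+a_{X_\theta}\nabla\log\bar\mu=DX_\theta^{-1}\bigl((\nabla\log\bar\mu)\circ X_\theta\bigr)=O(S),
\]
which proves (b).

\emph{The case $d=1$: a travelling spike.}
Let $\chi$ be a smooth probability density supported in $[-1,1]$.
For $w\to0$, define a density on $[-\pi,\pi]$ by
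\[
r(x)=1-q+\frac qw\,\chi\Bigl(\frac xw\Bigr),\qquad q=w^{2/3}|\log w| .
\]
Then
\begin{equation}\label{eq:spike}
M\coloneqq\int r^3\,dx\ge c|\log w|^3\to\infty,\qquad \|r-1\|_p\le Cw^{1/p-1/3}|\log w|\to0\quad(p<3).
\end{equation}
Let $F$ be the increasing diffeomorphism with $F(0)=0$ and $F_\#1=r$.
It satisfies $\|F-\id\|_\infty\le Cq$, $a_F=(r\circ F)^2$ and $\int a_F=M$.
Moreover, $a_F\le1$ outside $F^{-1}([-w,w])$, and this interval shrinks to $\{0\}$.
Thus $a_F/M$ converges weakly to the Dirac mass at $0$.

Let $\varpi=\bar\mu^{-2}/\int\bar\mu^{-2}$, and define $s(\theta)\in[0,2\pi]$ by $\int_0^{s(\theta)}\varpi\,dx=\theta$.
Consider the closed path
\[
X_\theta(x)=s(\theta)+F(x-s(\theta)),
\]
which starts and ends at $F$.
In one dimension $\beta_X=\frac12a_X'$, so $\bar a=a_F*\varpi$ and $\bar\beta=\frac12a_F*\varpi'$.
Therefore, uniformly,
\[
\bar a/M\to\varpi,\qquad \bar\beta/M\to\tfrac12\varpi'=-\varpi(\log\bar\mu)' ,
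\]
which proves (a) and (b).
Also $(X_\theta)_\#\bar\mu=(\bar\mu\circ X_\theta^{-1})\,r(\cdot-s(\theta))$, so (c) follows from~\eqref{eq:spike}.

It remains to base the path at the identity.
Join $\id$ to $F$, and back, through the diffeomorphisms associated in the same way with the densities $1+\lambda(r-1)$, $0\le\lambda\le1$.
These maps also satisfy (c).
We traverse the two added pieces in so small a fraction of the period that $\bar a$ and $\bar\beta$ change by at most $1$.
\end{proof}

\subsection{Global stabilization}

For $N\ge1$, we say that~\eqref{eq:linear} is \emph{of class $N$} if $1/N\le\sigma\le N$ and $g$ is measurable with $\|g\|_\infty\le N$.

\begin{lemma}[One unit of time]\label{lem:stage}
Let $\bar\mu$ be a smooth positive probability density.
There is $C_*=C_*(\bar\mu)$ with the following property.
Let $N\ge1$, $\eta\in(0,1)$, and let $\mathcal C\subset\Pcal\cap C(\Omega)$ be compact in $C(\Omega)$.
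Then there are a control $u\in C_c^\infty((0,1);\R^m)$ for the Fourier family and positive densities $\rho(t)$, with $\rho(0)=\rho(1)=\bar\mu$, such that:
\begin{enumerate}
\item[(i)] $\rho(t)=\bar\mu$ if $d\ge2$, and $\|\rho(t)-\bar\mu\|_{3-\eta}\le\eta$ if $d=1$;
\item[(ii)] for every equation of class $N$ and every $\mu_0\in\mathcal C$, the error $e(t)=\|\mu(t)/\rho(t)-1\|_\infty$ satisfies $\sup_{[0,1]}e\le C_*e(0)+\eta$ and $e(1)\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the averaged equation.}
For a loop from Proposition~\ref{prop:loops}, consider
\begin{equation}\label{eq:averaged}
\partial_tf=\nabla\cdot(\sigma\bar a\nabla f+\sigma\bar\beta f+\bar gf),\qquad f(0)\in\mathcal C,
\end{equation}
with $\sigma\in[1/N,N]$ and $|\bar g|\le N(\operatorname{tr}\bar a)^{1/2}$.
In the time variable $\tau=\sigma Mt$ it reads
\[
\partial_\tau f=\nabla\cdot\bigl(\bar\mu\,\mathsf A\nabla(f/\bar\mu)+\gamma f\bigr),\qquad \mathsf A=\frac{\bar a}M,\qquad \gamma=\frac{\bar\beta+\bar a\nabla\log\bar\mu}{M}+\frac{\bar g}{\sigma M}.
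\]
By (a) and (b), $\|\gamma\|_\infty\to0$ along the sequence of loops, uniformly in $\sigma$ and $\bar g$.
For $h=f/\bar\mu-1$, with norms taken in $L^2(\bar\mu\,dx)$,
\[
\tfrac12\tfrac{d}{d\tau}\|h\|^2\le-\Lambda^{-1}\|\nabla h\|^2+\|\gamma\|_\infty(1+\|h\|)\|\nabla h\| .
\]
For small $\gamma$, Poincar\'e's inequality gives $\|h(\tau)\|\le e^{-c\tau}\|h(0)\|+C\|\gamma\|_\infty$.
Now apply (P1) to $f-\bar\mu$ on $\tau$-intervals of length one, with $B=\gamma-\mathsf A\nabla\log\bar\mu$ and $E=\bar\mu\gamma$.
This yields
\[
\|h(\tau)\|_\infty\le C_*e^{-c\tau}\|h(0)\|_\infty+C_*\|\gamma\|_\infty ,
\]
where $c$ and $C_*$ depend only on $\bar\mu$.
We fix a loop so far along the sequence that $\|f(t)/\bar\mu-1\|_\infty$ satisfies the two bounds in (ii) with $\eta/2$ in place of $\eta$, and that the densities $(X_\theta)_\#\bar\mu$ satisfy (i).

\emph{Step 2: fast traversal.}
For $\kappa\in\mathbb N$, Proposition~\ref{prop:track} gives a control $u_\kappa$ whose flow satisfies $\sup_t\|Z^\kappa_t-X_{\kappa t}\|_{C^2}\le1/\kappa$.
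Put $\rho_\kappa(t)=(X_{\kappa t})_\#\bar\mu$.
Suppose that (ii) fails for every $\kappa$, for some $\sigma_\kappa$, $g_\kappa$ and some solution $\mu_\kappa$.

By~\eqref{eq:change}, the densities $f_\kappa=((Z_t^\kappa)^{-1})_\#\mu_\kappa$ solve equations with ellipticity constants and coefficient bounds independent of $\kappa$.
By (P2), along a subsequence, $f_\kappa\to f$ uniformly and weakly in $L^2(0,1;H^1)$.
We may also assume that $\sigma_\kappa\to\sigma$, and that $(DZ^\kappa)^{-1}(g_\kappa\circ Z^\kappa)$ converges weakly-$*$ in $L^\infty$ to some $\bar g$.
The coefficients $a_{Z^\kappa}$, $\nabla a_{Z^\kappa}$ and $\beta_{Z^\kappa}$ converge weakly-$*$ to $\bar a$, $\nabla\bar a$ and $\bar\beta$.
Since $|(DZ^\kappa)^{-1}(g_\kappa\circ Z^\kappa)|^2\le N^2\operatorname{tr}a_{Z^\kappa}$, convexity gives $|\bar g|^2\le N^2\operatorname{tr}\bar a$.

Against a test function $\varphi$, write the diffusion term as $\sigma_\kappa\iint f_\kappa\nabla\cdot(a_{Z^\kappa}\nabla\varphi)$.
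Every term of the weak formulation then passes to the limit, and $f$ solves~\eqref{eq:averaged}.
Finally,
\[
\frac{\mu_\kappa}{(Z^\kappa_t)_\#\bar\mu}=\frac{f_\kappa}{\bar\mu}\circ(Z^\kappa_t)^{-1},\qquad\text{and}\qquad\frac{(Z^\kappa_t)_\#\bar\mu}{\rho_\kappa}\to1\quad\text{uniformly}.
\]
So the errors $e_\kappa(t)$ converge to $\|f(t)/\bar\mu-1\|_\infty$ uniformly in $t$, which contradicts Step~1.
\end{proof}

\begin{theorem}[Model-free open-loop stabilization]\label{thm:universal}
Let $\bar\mu$ be a smooth positive probability density on $\T^d$.
There is a smooth control $u$ for the Fourier family, depending only on $\bar\mu$, with the following property.
Let $p=\infty$ if $d\ge2$, and let $1\le p<3$ if $d=1$.
For every $N\geq1$ there is $t_0=t_0(\bar\mu,N,p)$ such that
\[
\|\mu(t)-\bar\mu\|_p\le e^{-t^2},\qquad t\ge t_0,
\]
for every $\mu_0\in\Pcal$ and every equation~\eqref{eq:linear} of class $N$.
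In particular, this holds for~\eqref{eq:mv} whenever $1/N\le\sigma\le N$ and $\|\nabla V\|_\infty+\|\nabla W\|_\infty\le N$.
\end{theorem}

\begin{proof}
Set $u=0$ on $[0,1]$, and suppose that $u$ has been defined on $[0,n]$.
Let $\mathcal C_n$ be the closure in $C(\Omega)$ of the set of states $\mu(n)$, over all $\mu_0\in\Pcal$ and all equations of class $n$.
It is compact by (P1), because $\|\mu(n-1)\|_1=1$.
Define $u$ and $\rho$ on $[n,n+1]$ by Lemma~\ref{lem:stage}, applied with $\mathcal C_n$, class $n$ and $\eta_n=e^{-(n+3)^2}$.

Consider an equation of class $N$, and let $n\ge N+1$.
Then $e(n)\le\eta_{n-1}$, so $e\le(C_*+1)\eta_{n-1}$ on $[n,n+1]$.
If $d=1$, take $n$ so large that $p\le3-\eta_n$.
For $t\in[n,n+1]$ we obtain
\[
\|\mu(t)-\bar\mu\|_p\le e(t)\|\rho(t)\|_p+\|\rho(t)-\bar\mu\|_p\le Ce^{-(n+2)^2},
\]
which is at most $e^{-t^2}$ for large $n$.
\end{proof}

\section{The critical exponent on the circle}\label{sec:circle}

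\begin{theorem}[Obstruction in $L^3$]\label{thm:L3}
Let $d=1$ and $V=0$, and assume that $\sigma+\widehat W(k_0)<0$ for some $k_0\ne0$.
There is $c_0>0$, depending only on $\sigma$ and $W$, such that for any shape functions, any open-loop control and generic $\mu_0\in\Pcal$,
\[
\textup{(i)}\ \ \limsup_{t\to\infty}\,t\,\|\mu(t)-1\|_3\ge c_0,\qquad
\textup{(ii)}\ \ \limsup_{t\to\infty}\int\bigl(\mu(t)^3+\mu(t)^{-1}\bigr)dx\ge2+c_0 .
\]
\end{theorem}

Part (ii) excludes uniform convergence at any speed.
Part (i), Theorem~\ref{thm:universal} and Baire's theorem give the dichotomy announced in the introduction.

\begin{corollary}\label{cor:dichotomy}
Let $V=0$, let the uniform state on $\T^d$ be linearly unstable, and let $1\le p\le\infty$.
There exist shape functions and an open-loop control for which $\|\mu(t)-1\|_p$ decays exponentially for a nonempty open set of initial data if and only if $d\ge2$ or $p<3$.
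In that case the Fourier family suffices, and the open set can be taken to be $\Pcal$.
\end{corollary}

In the rest of this section, constants depend only on $\sigma$ and $W$.

\subsection{Two solutions in mass coordinates}

Let $\mu$ and $\mu^*$ be two solutions with the same control, and fix $T\ge1$.
We have $\partial_t\mu^*+\partial_x(\mu^*v^*)=0$, where $v^*=b_u-\sigma\partial_x\log\mu^*-W'*\mu^*$.
Choose an increasing diffeomorphism $X_T$ with $(X_T)_\#1=\mu^*(T)$, and let $\partial_tX_t=v^*\circ X_t$ for $t\geq T$.
Then $(X_t)_\#1=\mu^*(t)$.
As functions of the mass coordinate $\xi\in\T$, define
\[
\rho=\mu^*\circ X_t=1/\partial_\xi X_t,\qquad h=(\mu/\mu^*)\circ X_t,\qquad z=h-1,\qquad \omega=h\rho^2 .
\]
Then $h$ is a probability density, $\|z\|_1=\|\mu-\mu^*\|_1$, and
\begin{equation}\label{eq:omega}
\int\omega\,d\xi=\int\mu\,(\mu^*)^2dx,\qquad \int\omega^{-1}d\xi=\int\mu^{-1}dx .
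\end{equation}
The control cancels from the equation for the ratio:
\[
\mu^*(\partial_t+v^*\partial_x)\frac{\mu}{\mu^*}=\partial_x\Bigl(\sigma\mu^*\partial_x\frac\mu{\mu^*}+\mu\,W'*(\mu-\mu^*)\Bigr).
\]
Since $\partial_x=\rho\,\partial_\xi$, this becomes
\begin{equation}\label{eq:h}
\partial_th=\partial_\xi j,\qquad j=\omega\,\partial_\xi(\sigma\log h+W*z)+\rho hR,
\end{equation}
where the convolution is now taken in $\xi$, and
\[
R(\xi)=\int\bigl[W'(X_t(\xi)-X_t(\xi'))-\rho(\xi)W'(\xi-\xi')\bigr]z(\xi')\,d\xi' .
\]
The length of an arc differs from $2\pi$ times its $\mu^*$-mass by at most $2\pi\|\mu^*-1\|_1$.
Hence $|R|\le C(\|\mu^*-1\|_1+|\rho-1|)\|z\|_1$.
Moreover,
\[
\int h(\rho-1)^2d\xi=\int\mu(\mu^*-1)^2dx\le\|\mu\|_3\|\mu^*-1\|_3^2 .
\]
As long as $\|\mu\|_3\le2$, we conclude that
\begin{equation}\label{eq:R}
\int hR^2d\xi\le C\|\mu^*-1\|_3^2\,\|z\|_1^2 .
\end{equation}
Thus, up to an error controlled in $L^3$, equation~\eqref{eq:h} is a gradient flow of the uncontrolled free energy.
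The control affects only the mobility $\omega$.

\subsection{Proof of Theorem~\ref{thm:L3}(i)}

Let $c_0\le1$.
For an integer $T\ge1$, let $\mathcal S_T$ be the set of $\mu_0$ such that $\|\mu(t)-1\|_3\le c_0/t$ for all $t\ge T$.
It is closed by Fatou's lemma, so it suffices to show that its interior is empty.
Suppose not, and apply Lemma~\ref{lem:dense} to this interior.
Put
\[
\F=\sigma\int h\log h\,d\xi+\tfrac12\langle W*z,z\rangle,\qquad \mathcal N=\sup\{\langle z,\varphi\rangle:\|\varphi'\|_\infty\le1\}\le\pi\|z\|_1 .
\]

\emph{Choice of the second solution.}
The map $\zeta\mapsto z_1=(\zeta/\mu^*(T))\circ X_T$ is an isomorphism of $L^2_0$.
We may therefore choose $\zeta$ in Lemma~\ref{lem:dense} with $z_1$ arbitrarily close to $\cos(k_0\xi)$.
For $\mu=\mu^s$ we have $z(T)/s\to z_1$ in $L^2$.
Since $0\le h\log h-h+1\le(h-1)^2$, dominated convergence gives
\[
s^{-2}\F(T)\to\tfrac12\langle\sigma z_1+W*z_1,z_1\rangle .
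\]
Thus there is a solution $\mu$ starting in $\mathcal S_T$ such that
\begin{equation}\label{eq:start}
\F(T)\le-c_*\mathcal N(T)^2<0,\qquad c_*=|\sigma+\widehat W(k_0)|/(4\pi^2).
\end{equation}

\emph{The free energy stays negative.}
Let $I=\int j^2/\omega\,d\xi$.
By~\eqref{eq:h} and~\eqref{eq:R},
\[
\F'=-\int\Bigl(\frac j\omega-\frac R\rho\Bigr)j\,d\xi\le-\frac12I+\frac12\int hR^2d\xi\le-\frac12I+\frac{Cc_0^2}{t^2}\|z\|_1^2 .
\]
While $\F\le0$, Pinsker's inequality gives $\sigma\|z\|_1^2\le|\langle W*z,z\rangle|\le\|W'\|_\infty\|z\|_1\mathcal N$, so $\|z\|_1\le C\mathcal N$.
By~\eqref{eq:omega} we have $\int\omega\le8$, hence $\|j\|_1\le(8I)^{1/2}$ and
\[
\mathcal N(t)\le\mathcal N(T)+\int_T^t(8I)^{1/2}ds .
\]
Hardy's inequality now yields $\int_T^ts^{-2}\mathcal N(s)^2ds\le2\mathcal N(T)^2+64\int_T^tI\,ds$.
On any interval $[T,t]$ where $\F\le0$, we therefore have
\[
\F(t)\le\F(T)+Cc_0^2\mathcal N(T)^2-\Bigl(\frac12-Cc_0^2\Bigr)\int_T^tI\,ds\le\frac12\F(T),
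\]
by~\eqref{eq:start}, provided that $c_0$ is small.
By continuity, $\F(t)\le\frac12\F(T)<0$ for all $t\ge T$.
This contradicts $\F\ge-C\|\mu-\mu^*\|_1^2\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:L3}(ii)}

Let $\eta\in(0,1)$ be small.
Now let $\mathcal S_T$ be the set of $\mu_0$ such that $\int(\mu^3+\mu^{-1})\le2+\eta^6$ for all $t\ge T$.
It is again closed, and we suppose that it has an interior point.
By Jensen's inequality, both $\int\mu^3$ and $\int\mu^{-1}$ lie in $[1,1+\eta^6]$.
Also $\int\mu^3-1=\int(\mu-1)^2(\mu+2)\ge\|\mu-1\|_3^3$.
For two solutions starting in $\mathcal S_T$, \eqref{eq:omega} and~\eqref{eq:R} thus give
\begin{equation}\label{eq:small}
\|z\|_1\le2\eta^2,\qquad\int hR^2\le C\eta^4\|z\|_1^2,\qquad\int\frac{(\omega-1)^2}{\omega}\le2\eta^6,\qquad\int\frac1\omega\le2 .
\end{equation}

Let $G$ be the zero-mean function with $\widehat G(k)=k^{-2}$.
Then $G'$ is bounded and $-\partial_\xi^2(G*z)=z$.
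Fix $\lambda>0$ such that $\sigma+\widehat W(k)+\lambda k^{-2}$ is nonzero for all $k\ne0$ and negative for $k=k_0$.
Put $W_\lambda=W+\lambda G$ and
\[
\F_\lambda=\sigma\int h\log h+\tfrac12\langle W_\lambda*z,z\rangle,\qquad \psi=\sigma\log h+W_\lambda*z,\qquad \Theta=\max\psi-\min\psi .
\]
As in the proof of (i), we can choose the two solutions so that $\F_\lambda(T)<0$.
Since $\F_\lambda$ is bounded below, a contradiction will follow from
\begin{equation}\label{eq:growth}
\F_\lambda'\le2\lambda\F_\lambda,\qquad t\ge T .
\end{equation}

The flux in~\eqref{eq:h} is $j=\omega\psi_\xi-\lambda\omega\,G'*z+\rho hR$, so
\[
\F_\lambda'=-\int\omega\psi_\xi^2+\lambda\int\psi z+\lambda\int(\omega-1)\psi_\xi\,G'*z-\int\rho hR\,\psi_\xi .
\]
By~\eqref{eq:small} and the Cauchy--Schwarz inequality, $\Theta^2\le C\int\omega\psi_\xi^2$ and
\begin{equation}\label{eq:Flambda}
\F_\lambda'-2\lambda\F_\lambda\le-c\,\Theta^2+\lambda\Bigl(\int\psi z-2\F_\lambda\Bigr)+C\eta^4\|z\|_1^2 .
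\end{equation}

If $\Theta\ge\eta$, we use $\int\psi z\le\Theta\|z\|_1$ and $-\F_\lambda\le C\|z\|_1^2$.
As $\|z\|_1\le2\eta\Theta$, the right-hand side of~\eqref{eq:Flambda} is at most $(-c+C\eta)\Theta^2$.

If $\Theta<\eta$, we use that $h$ takes the value $1$.
This gives $\|\log h\|_\infty\le C(\Theta+\|z\|_1)$, hence $\|z\|_\infty\le C\eta$ and $\psi=\sigma z+W_\lambda*z+O(z^2)$.
The operator $z\mapsto\sigma z+W_\lambda*z$ is invertible on $L^2_0$, so $\|z\|_2\le C\Theta$ for small $\eta$.
By Taylor's formula,
\[
\int\psi z-2\F_\lambda=\sigma\int\bigl[z\log h-2(h\log h-z)\bigr]\le C\int|z|^3\le C\eta\,\Theta^2 .
\]
The right-hand side of~\eqref{eq:Flambda} is again at most $(-c+C\eta)\Theta^2$.

This proves~\eqref{eq:growth} for small $\eta$.
Decreasing $c_0$ so that $c_0\le\eta^6$ completes the proof. \qed

\section{The size of the control}\label{sec:cost}

\subsection{Lower bounds}

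\begin{theorem}[Amplitude times error]\label{thm:lower}
Let $d\ge1$, let $\bar\mu$ be a linearly unstable stationary state, and fix the shape functions.
There is $c_1>0$ such that, for every open-loop control and generic $\mu_0\in\Pcal$,
\[
\operatorname*{ess\,lim\,sup}_{t\to\infty}\,(1+|u(t)|)\,\|\mu(t)-\bar\mu\|_2\ge c_1 .
\]
\end{theorem}

\begin{proof}
After passing to a basis, we may assume that the $\nabla\alpha_j$ are linearly independent.
Let $\mathcal S_T$ be the closed set of $\mu_0$ such that $(1+|u|)\|\mu-\bar\mu\|_2\le c_1$ for almost every $t\ge T$.
Suppose that it has an interior point, take $\mu^*$ from Lemma~\ref{lem:dense}, and put $y=\mu^*-\bar\mu$.

We first remove the control by a small change of variables.
The matrix $\Gamma_{ij}=\int\bar\mu\nabla\alpha_i\cdot\nabla\alpha_j$ is invertible.
Testing~\eqref{eq:mv} with $\alpha_i$, and using that $\bar\mu$ is stationary, gives
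\[
\frac{d}{dt}\langle y,\alpha_i\rangle=-(\Gamma u)_i+O\bigl((1+|u|)\|y\|_2\bigr).
\]
For $t\ge T$, the vector $U=-\Gamma^{-1}(\langle y,\alpha_i\rangle)_i$ therefore satisfies $|U'-u|+(1+|u|)|U|\le Cc_1$.
Set $Y_t=\id+\sum_jU_j(t)\nabla\alpha_j$.
Then
\[
\partial_tY+DY\,b_u=\sum_j(U_j'-u_j)\nabla\alpha_j+O(|U||u|)=O(c_1),
\]
so Lemma~\ref{lem:near} applies with $b=0$ and $\eps=Cc_1$.
Let $\mu$ be another solution starting in $\mathcal S_T$.
Both $Y_\#\mu$ and $Y_\#\mu^*$ solve~\eqref{eq:near} and stay within $Cc_1$ of $\bar\mu$ in $L^2$.
Subtracting the two equations, we find that $z=Y_\#(\mu-\mu^*)$ satisfies
\begin{equation}\label{eq:z}
\partial_tz=\Lcal z+\nabla\cdot R,\qquad\|R\|_2\le Cc_1\|z\|_{H^1}.
\end{equation}

Let $\Lcal z_1=\lambda_1z_1$ with $\lambda_1>0$ and $z_1\neq0$, and fix $\lambda\in(0,\lambda_1)$ outside the spectrum.
In the notation of~\eqref{eq:L}, set $\mathcal H_\lambda=\mathcal H+\lambda\mathcal K^{-1}$ and $Q(z)=\langle\mathcal H_\lambda z,z\rangle$.
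Then $\Lcal-\lambda=-\mathcal K\mathcal H_\lambda$ and $Q(z_1)=(\lambda-\lambda_1)\langle\mathcal K^{-1}z_1,z_1\rangle<0$.
On $H^1\cap L^2_0$ we have $\|z\|_{H^1}\le C(\|\nabla\mathcal H_\lambda z\|_2+\|z\|_2)$, and $\nabla\mathcal H_\lambda$ is injective.
Rellich's theorem improves this to $\|z\|_{H^1}\le C\|\nabla\mathcal H_\lambda z\|_2$.
For small $c_1$, \eqref{eq:z} therefore gives
\[
\tfrac12\tfrac{d}{dt}Q(z)=\lambda Q(z)-\int\bar\mu|\nabla\mathcal H_\lambda z|^2-\langle\nabla\mathcal H_\lambda z,R\rangle\le\lambda Q(z).
\]
The set $\{Q<0\}$ is a nonempty open cone in $L^2_0$, and $(Y_T)_\#$ is an isomorphism of $L^2_0$.
By Lemma~\ref{lem:dense} we can choose $\mu$ with $Q(z(T))<0$.
Then $Q(z(t))\to-\infty$, although $z$ is bounded in $L^2$.
Hence every $\mathcal S_T$ has empty interior.
\end{proof}

On the circle, Theorem~\ref{thm:L3} forces the solution to form narrow spikes, and these require a larger control.

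\begin{corollary}\label{cor:six}
Under the hypotheses of Theorem~\ref{thm:L3}, suppose that $|u(t)|\le Ce^{\gamma t}$ with $0\le\gamma<6\delta$.
Then $\|\mu(t)-1\|_2=O(e^{-\delta t})$ holds only for a meagre set of initial data.
\end{corollary}

\begin{proof}
Suppose that $\|\mu(t)-1\|_2=O(e^{-\delta t})$.
Fix $t\ge1$ and put $\ell=e^{-\gamma t}$.
On $[t-\ell^2,t]$ the total drift is bounded by $C/\ell$.
Rescaling space by $\ell$ and time by $\ell^2$, we obtain from (P3)
\[
\mu(t,x)\le\frac C\ell\sup_{t-\ell^2\le s\le t}\int_{|x'-x|<\ell}\mu(s,x')\,dx'\le C(1+\ell^{-1/2}e^{-\delta t}).
\]
Thus $\|\mu-1\|_3^3\le\|\mu-1\|_2^2\|\mu-1\|_\infty\le C(e^{-2\delta t}+e^{(\gamma/2-3\delta)t})$, which decays exponentially.
Theorem~\ref{thm:L3}(i) concludes the proof.
\end{proof}

\subsection{A matching upper bound in dimension at least two}

\begin{theorem}[Optimal growth]\label{thm:upper}
Let $d\ge2$ and let $\bar\mu$ be a stationary state.
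There are at most $8d^2+4d$ smooth shape functions, depending only on $\bar\mu$, with the following property.
For every $\delta>0$ there are a smooth open-loop control $u$ and a constant $C$, both depending on $\delta$, $\bar\mu$ and the model, such that
\[
|u(t)|\le Ce^{\delta t},\qquad\|\mu(t)-\bar\mu\|_2\le Ce^{-\delta t}\|\mu_0\|_2\qquad\text{for all }t\ge0,\ \mu_0\in\Pcal .
\]
If $\bar\mu=1$, the Fourier family can be used.
\end{theorem}

\begin{proof}
Let $X$ be the loop~\eqref{eq:shear}, and let $b$ be the velocity field of $t\mapsto X_{\kappa t}$.
It is smooth and periodic in time, and $\nabla\cdot(\bar\mu b)=0$.
It takes values in the span of the push-forwards by $\Psi$ of the $2d$ fields $\phi(x_{i'})e_i$.
We apply Lemma~\ref{lem:lie}(ii) to each component of each of these fields.
This writes $b$ in the form required by Lemma~\ref{lem:osc}, with $b_0=0$ and with $P_\ell,Q_\ell$ among the gradients of $8d^2+4d$ fixed functions.
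If $\bar\mu=1$, we take $\Psi=\id$ and use Lemma~\ref{lem:lie}(i) instead.

Define $u$ by $b_u=b_\eps$, so that $|u(t)|\le Ce^{\delta t}$.
We will choose first $S$, then $\kappa$, then $\eps_0$.
In the rest of the proof, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\bar\mu\,dx)$.

\emph{Step 1: an energy inequality.}
With $Y$ from Lemma~\ref{lem:osc}, write $Y_\#\mu=\bar\mu(1+h)$.
By Lemma~\ref{lem:near} and the stationarity of $\bar\mu$,
\begin{equation}\label{eq:hb}
\bar\mu(\partial_th+b\cdot\nabla h)=\nabla\cdot\bigl(\bar\mu(\sigma\nabla h+R)\bigr),\qquad\|R\|\le3\|\nabla W\|_\infty\|h\|+\tilde\eps\,(1+\|\nabla h\|).
\end{equation}
Here $\tilde\eps(t)=C_{S,\kappa}\,\eps_0e^{-\delta t}$.
The term $(1+h)\nabla W*(\bar\mu h)$ in $R$ was estimated using $\|\bar\mu h\|_1\le\min(2,\|h\|)$.
We take $\eps_0$ so small that $\tilde\eps\le\sigma/4$.
Testing with $h$ removes the transport term and gives
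\begin{equation}\label{eq:energy}
\tfrac{d}{dt}\|h\|^2+\sigma\|\nabla h\|^2\le C_2(\|h\|^2+\tilde\eps^2),\qquad C_2=C_2(\sigma,W).
\end{equation}

\emph{Step 2: an averaged Poincar\'e inequality.}
Let $\E(t)$ and $\D(t)$ be the averages of $\|h\|^2$ and $\|\nabla h\|^2$ over $J=[t,t+1/\kappa]$.
We claim that
\begin{equation}\label{eq:poincare}
\E\le\bigl(CS^{-2}+C_S\kappa^{-1}\bigr)(\D+\tilde\eps^2),
\end{equation}
where $C$ is independent of $S$ and $\kappa$, and $C_S$ is independent of $\kappa$.
Put $\tilde h(s)=h(s)\circ X_{\kappa s}$ and $\A_s\varphi=-\bar\mu^{-1}\nabla\cdot(\bar\mu\,a_{X_{\kappa s}}\nabla\varphi)$.
Since $X$ preserves $\bar\mu$, we have $\|\tilde h\|=\|h\|$ and $(\A_s\tilde h,\tilde h)=\|\nabla h\|^2$.
Moreover, \eqref{eq:hb} gives $\|\partial_s\tilde h\|_{H^{-1}}\le C_S(\|\nabla h\|+\tilde\eps)$.

The average $\bar\A$ of $\A_s$ over $J$ has coefficient $\bar a$.
For $r\in J$, solve $\bar\A\varphi=\tilde h(r)$.
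Proposition~\ref{prop:loops}(a) gives $(\bar\A\varphi,\varphi)\le CS^{-2}\|h(r)\|^2$, and elliptic regularity gives $\|\A_s\varphi\|_{H^1}\le C_S\|\nabla h(r)\|$.
Therefore
\begin{align*}
\|h(r)\|^2&=\kappa\int_J(\A_s\varphi,\tilde h(s))\,ds+\kappa\int_J(\A_s\varphi,\tilde h(r)-\tilde h(s))\,ds\\
&\le CS^{-1}\|h(r)\|\,\D^{1/2}+C_S\kappa^{-1}\|\nabla h(r)\|\bigl(\D^{1/2}+\tilde\eps(t)\bigr).
\end{align*}
Averaging over $r\in J$ and using Young's inequality proves~\eqref{eq:poincare}.

\emph{Step 3: conclusion.}
Choose $S$ and then $\kappa$ so that the factor in~\eqref{eq:poincare} is at most $\sigma/(C_2+3\delta)$.
Averaging~\eqref{eq:energy} over $J$ gives
\[
\E'\le-\sigma\D+C_2(\E+\tilde\eps^2)\le-3\delta\E+(C_2+\sigma)\tilde\eps^2 .
\]
By~\eqref{eq:energy} and $\|\mu_0\|_2\ge1$, we have $\|h\|^2\le C\|\mu_0\|_2^2$ on $[0,1/\kappa]$.
Hence $\E(t)\le Ce^{-2\delta t}\|\mu_0\|_2^2$.
For $t\ge1/\kappa$, pick $r\in[t-1/\kappa,t]$ with $\|h(r)\|^2\le\E(t-1/\kappa)$, and integrate~\eqref{eq:energy} from $r$ to $t$.
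This gives the same bound for $\|h(t)\|^2$.
The last statement of Lemma~\ref{lem:near} transfers it to $\mu-\bar\mu$.
\end{proof}

\section{Conclusions}

With smooth coefficients, the low Fourier modes used for feedback in~\cite{KMP} can steer all solutions of the McKean--Vlasov equation to any smooth positive density, without measurements and without a model.
At a linearly unstable state, feedback still offers two things that no open-loop signal can.
It keeps the control bounded, and for the uniform state of the unconfined equation on the circle it is not subject to the $L^3$ obstruction.

Several questions remain open.
The control in Theorem~\ref{thm:universal} is obtained by compactness, and we have not estimated its growth.
We do not know whether the exponent $6\delta$ in Corollary~\ref{cor:six} is attained.
Theorem~\ref{thm:L3} leaves room for slow convergence in $L^3$, although by part (ii) the density would then have to come arbitrarily close to zero.
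Finally, that theorem uses the rotation invariance of the uniform state, and we have not determined which nonuniform unstable states on the circle can be stabilized in $L^\infty$ without feedback.

\appendix

\section{Technical results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Choose a smooth positive $\mu_0^*\in O$.
For smooth $\zeta_0\in L^2_0$ and small $s$, the datum $\mu_0^*+s\zeta_0$ lies in $O$.
The $L^2$ energy estimate shows that $(\mu^s-\mu^*)/s$ converges in $C([0,T];L^2)$ to the solution $\zeta$, with datum $\zeta_0$, of the equation linearized along $\mu^*$.

Suppose that $\varphi_T\in L^2_0$ is orthogonal to all the resulting $\zeta(T)$.
Let $\varphi$ solve the adjoint equation
\[
-\partial_t\varphi=\sigma\Delta\varphi+(b_u-\nabla V-\nabla W*\mu^*)\cdot\nabla\varphi+\sum_i\partial_iW*(\mu^*\partial_i\varphi),\qquad\varphi(T)=\varphi_T .
\]
Then $\varphi(0)$ is orthogonal to $L^2_0$, so it is constant.
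Constants solve the adjoint equation.
Hence $w(t)=\varphi(T-t)-\varphi(0)$ satisfies $w(T)=0$ and
\[
\|\partial_tw-\sigma\Delta w\|_2\le k(t)\|w\|_{H^1},\qquad k=C(1+|u(T-\cdot)|)\in L^2(0,T).
\]
For every $t_1>0$ we also have $w\in L^\infty(t_1,T;H^1)\cap L^2(t_1,T;H^2)$.
The backward uniqueness theorem~\cite{BT},~\cite[Ch.~III, Sec.~6]{Temam} states that such a function vanishes on $[t_1,T]$.
Thus $\varphi_T$ is constant, and so it is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lie}]
We complexify, and write $(k;v)$ for the field $e^{\ii k\cdot x}v$.
Then
\begin{equation}\label{eq:bracket}
\begin{aligned}
{}[(k;v),(l;w)]&=\ii\bigl(k+l;\,(v\cdot l)w-(w\cdot k)v\bigr),\\
{}[(k;k),(l;l)]&=\ii(k\cdot l)\,(k+l;\,l-k).
\end{aligned}
\end{equation}

(i) If $d=1$, the bracket of two distinct modes $k$ and $l$ is a nonzero multiple of the mode $k+l$.
So $\pm1$ and $\pm2$ generate all modes.

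Let $d\ge2$.
Call $k$ \emph{full} if $(k;v)\in\bigcup_n\g_n$ for all $v$.
The pairs $k=e_i$, $l=-e_i$ in the second identity show that $0$ is full.
The pair $k=-e_i$, $l=e_i\pm e_j$ gives $(\pm e_j;2e_i\pm e_j)\in\g_1$.
Since $(\pm e_j;e_j)\in\g_0$, we get $(\pm e_j;v)\in\g_1$ for all $v$.
This proves the assertion about $\g_1$.

Now let $e\in\{\pm e_1,\dots,\pm e_d\}$, and let $k\notin\{0,e\}$ be full.
In $[(e;v),(k;w)]$, the choice $v=k$, $w\perp e$ gives $(k+e;w)$ up to a nonzero factor.
The choice $v=k-e$, $w=e$ gives a vector whose component along $e$ is $\ii|k-e|^2\ne0$.
Hence $k+e$ is full.
The excluded step $e\to2e$ can be replaced by $e\to e+e'\to2e+e'\to2e$, with $e'\perp e$.
Thus every $k$ is full.

(ii) Let $p(j)=[\nabla e^{\ii jx_i},\nabla(fe^{-\ii jx_i})]$.
If $f=e^{\ii n\cdot x}$, then~\eqref{eq:bracket} gives
\[
p(j)=-\ii(jn_i-j^2)(n-2je_i)f .
\]
This is a cubic polynomial in $j$, with leading coefficient $-2\ii fe_i$ and with $p(0)=0$.
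Taking its third difference yields
\[
p(2)-3p(1)-p(-1)=-12\,\ii\,fe_i .
\]
By Fourier expansion, this identity holds for all smooth $f$.
For real $f$, its imaginary part is the required representation.
\end{proof}

\end{document}
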